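# Minimax rates and two order conditions for high-dimensional additive instrumental-variables regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse effects and a nonlinear first stage both allow a few instruments to identify many treatments. We ask how accurately the effects can then be estimated when the first stage is as favorable as the model permits. There are $p$ treatments, of which $s$ have nonzero effects. Each treatment has a conditional mean that is additive in $r$ of the $q$ instruments, with Hölder smoothness $d$. For fixed $r$, independent instruments and $s$ below a small power of $p$, we find three regimes, separated by $p=q$ and $p=q^r$. Up to logarithmic factors, the best attainable squared errors are $s/n$, $s^{4d/(2d+1)}/n$ and $s^{2d+1}/n$. Under an $L_1$ constraint on the effects, they level off at $n^{-1/2}$, $n^{-1/(2d+1)}$ and $n^{-1/(2d+2)}$. The lower bounds hold for every first stage, even a known one. The upper bounds are attained by a linear program that learns the first stage from the data. We also show that the usual restricted eigenvalue condition fails for every first stage when $s$ diverges and $p/q$ grows like a power of $p$.

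## 1 Introduction

The order condition of classical instrumental-variables regression requires at least as many instruments as treatments. Genomic studies often violate it. Niu, Gu and Li (2022) propose a model with sparse linear treatment effects, in which each treatment is a smooth additive function of a few instruments. They place no order restriction on the two dimensions. Their mouse data contain 2816 genes and 1250 markers, and in their nonlinear simulations five instruments drive hundreds of treatments. This need not prevent identification, because even one continuous instrument supports infinitely many linearly independent functions.

Existing theory takes the strength of identification as an input. The two-stage analyses of Lin, Feng and Li (2015), Zhu (2018), Gold, Lederer and Tao (2020) and Niu, Gu and Li (2022) assume eigenvalue conditions on the conditional means of the treatments. Gautier and Rose (2011) and Belloni, Hansen and Newey (2022) state their bounds through sensitivity coefficients. Breunig, Mammen and Simoni (2020) allow vanishing eigenvalues but keep the order condition. A second line of work shows that identification can survive without that condition, through first-stage heterogeneity (Caetano and Escanciano, 2021) or sparse effects (Pfister and Peters, 2022; see also Schur et al., 2026). These results do not say how strong the identification can be.

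In the additive model there is a limit. Treatments that outnumber the instruments must share them, and many smooth functions of a shared instrument are nearly collinear. We therefore ask: *what is the smallest minimax error that any sparse, smooth, additive first stage can deliver?* The analogous question for linear regression with an unrestricted design is treated by Verzelen (2012) and Candès and Davenport (2013). We are not aware of earlier work on it for the present model.

This article makes three contributions. Firstly, we prove lower bounds that hold for every first stage and exceed the usual sparse regression rate by powers of $s$. They show that the classical order condition still affects the rate, and that a second condition appears at $p=q^r$. Secondly, we construct first stages and a computable estimator that attain these bounds, up to constants in two regimes and up to logarithms in the remaining one. Lastly, we derive limits on restricted eigenvalues and on simultaneous inference.

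## 2 The sparse additive instrumental-variables model

We observe $n$ independent copies of $(y,x,z)\in\mathbb R\times\mathbb R^p\times[0,1]^q$, where

$$
y=x^{\mathrm T}\beta+\eta,\qquad x_\ell=F_\ell(z)+\varepsilon_\ell,\qquad F_\ell(z)=\sum_{j\in J_\ell}f_{j\ell}(z_j)\qquad(\ell=1,\ldots,p).\tag{1}
$$

We call $F=(F_1,\ldots,F_p)^{\mathrm T}$ the first stage. As in Niu, Gu and Li (2022), the effects are sparse and lie in an $L_1$-ball. Specifically, $\mathcal L=\{\ell:\beta_\ell\ne0\}$ has at most $s$ elements and $\|\beta\|_1\le1$.

Fix $d\ge1$, an integer $r\ge1$ and $\alpha\in(0,1)$. The number $\alpha$ will measure distance from the two thresholds. Write $L=\log p$ and $\lambda=(L/n)^{1/2}$. The letters $c$ and $C$ denote positive constants that depend only on $(d,r,\alpha)$ and on the wavelet basis fixed below.

**Assumption 1.** Each $J_\ell$ has at most $r$ elements. With $k_0=\lceil d\rceil-1$, each $f_{j\ell}$ belongs to

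$$
\mathcal F=\Big\{f:\ \int_0^1f=0,\ \ \sup|f|\le1,\ \ |f^{(k_0)}(u)-f^{(k_0)}(u')|\le|u-u'|^{d-k_0}\Big\}.
$$

**Assumption 2.** The vector $z$ is uniform on $[0,1]^q$. The vector $(\eta,\varepsilon_1,\ldots,\varepsilon_p)$ is centered Gaussian and independent of $z$. Its covariance matrix $\Sigma$ is arbitrary, subject to having diagonal entries at most 2.

**Assumption 3.** We have $r\le q\le p$, $L^{2d+1}\le n$, $1\le s\le p^\nu$ and $p\ge p_0$. Here $\nu>0$ is sufficiently small and $p_0$ sufficiently large, in terms of the fixed parameters.

The minimax squared error at a first stage $F$, and its best possible value, are

$$
\mathcal R(F)=\inf\Big\{u>0:\ \inf_{\widehat\beta}\sup_{\beta,\Sigma}\mathbb P\big(\|\widehat\beta-\beta\|_2^2>u\big)\le\tfrac14\Big\},\qquad \mathcal R^*=\inf_F\mathcal R(F).
$$

This definition lets the estimator depend on $F$. The estimator that we use does not.

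Fix a periodized Daubechies wavelet basis on $[0,1]$ with $k_0+1$ continuous derivatives (Daubechies, 1992). For $m=1,2,4,\ldots$, let $\psi_m$ be the vector of the $m$ wavelets at level $\log_2m$. These functions are centered and orthonormal, and

$$
\sup\big|(v^{\mathrm T}\psi_m)^{(k)}\big|\le Cm^{k+1/2}\|v\|_\infty\qquad(v\in\mathbb R^m;\ 0\le k\le k_0+1).\tag{2}
$$

Let $E_1$ and $E_2$ denote averages over the two halves of the sample. Estimate $\gamma_{mj\ell}=E\{\psi_m(z_j)x_\ell\}$ by $\widehat\gamma_{mj\ell}=E_1\{\psi_m(z_j)x_\ell\}$. Then let $\widehat\beta$ minimize $\|b\|_1$ subject to

$$
\big|E_2\{\widehat\gamma_{mj\ell}^{\mathrm T}\psi_m(z_j)(y-x^{\mathrm T}b)\}\big|\le C_*\lambda\|\widehat\gamma_{mj\ell}\|_2\tag{3}
$$

for all $j$, $\ell$ and dyadic $m\le\min(n^{1/2},p)$. The constant $C_*$ is sufficiently large and depends only on the basis. Set $\widehat\beta=0$ if the program is infeasible.

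This is a Dantzig-type estimator, like those of Gautier and Rose (2011) and Belloni, Hansen and Newey (2022), with split-sample instruments (Angrist and Krueger, 1995). It keeps a separate moment condition for each instrument and resolution level, whereas two-stage methods add these pieces into one fitted value.

**Lemma 1.** *Under Assumptions 1–3, with probability at least $1-1/p$, the error $\delta=\widehat\beta-\beta$ satisfies $\|\delta\|_1\le2\min(1,\|\delta_{\mathcal L}\|_1)$ and, for all $(m,j,\ell)$ in (3),*

$$
\Big|\sum_{\ell'}\gamma_{mj\ell}^{\mathrm T}\gamma_{mj\ell'}\delta_{\ell'}\Big|\le C\lambda\Big[\max_{\ell'}\|\gamma_{mj\ell'}\|_2+\{(m+L)/n\}^{1/2}\Big].
$$

## 3 Non-asymptotic analysis

Define the effective sparsities

$$
s_1=\min\{s,(n/L)^{1/2}\},\quad s_2=\min\{sL^d,(n/L)^{1/2}\},\quad s_3=\min\{s,(n/L^{2d+1})^{1/(2d+2)}\},
$$

and the rate function

$$
\Phi(u)=\frac Ln\min\big\{u^2,\ (u^2L)^{2d/(2d+1)}\big\}.
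$$

**Theorem 1.** *Under Assumptions 1–3, the following hold for every first stage $F$.*

*(i) For any $q$, $\mathcal R(F)\ge cs_1L/n$.*

*(ii) If $q\le p^{1-\alpha}$, then $\mathcal R(F)\ge c\,\Phi(s_1)/\log(2s_1)$.*

*(iii) If $q\le p^{1/r-\alpha}$, then $\mathcal R(F)\ge c(s_3L)^{2d+1}/n$.*

**Theorem 2.** *Suppose Assumptions 2 and 3 hold. In each case below there is a first stage satisfying Assumption 1, possibly depending on $n$ and $s$, for which the estimator (3) obeys the stated bound. The bound holds for every $(\beta,\Sigma)$ with probability at least $1-1/p$.*

*(i) If $q=p$, then $\|\widehat\beta-\beta\|_2^2\le Cs_1L/n$.*

*(ii) If $q\ge p^{1/r+\alpha}$, then $\|\widehat\beta-\beta\|_2^2\le C\Phi(s_2)$. If $q\ge p^{8/r}$, the bound improves to $C\Phi(s_1)$.*

*(iii) For any $q$, $\|\widehat\beta-\beta\|_2^2\le C(s_3L)^{2d+1}/n$. The first stage uses only one instrument.*

Table 1 combines the two theorems.

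**Table 1.** The order of $\mathcal R^*$ is the smaller of the two rates in each row.

| Instruments | Rate from sparsity | Rate from the $L_1$ constraint |
|---|---|---|
| $q=p$ | $sL/n$ | $(L/n)^{1/2}$ |
| $p^{1/r+\alpha}\le q\le p^{1-\alpha}$ | $s^{4d/(2d+1)}/n$, up to powers of $L$ | $Ln^{-1/(2d+1)}$, up to a factor $\log n$ |
| $q\le p^{1/r-\alpha}$ | $(sL)^{2d+1}/n$ | $(L^{2d+1}/n)^{1/(2d+2)}$ |

The first row is the known rate for sparse regression (Raskutti, Wainwright and Yu, 2011) and serves as a benchmark. The other two rows are new. Within each of them, the polynomial rate does not depend on $q$. In particular, $p^{1/r-\alpha}$ instruments are worth no more than a single one.

The number of instruments per treatment can matter a great deal. With $d=2$ and $q=p^{2/3}$, the rate from sparsity is $s^5/n$ for $r=1$ and $s^{8/5}/n$ for $r=2$, up to logarithms. Smoothness is harmful in both new regimes, because smoother functions are harder to tell apart.

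The exponent $4d/(2d+1)$ has the following informal explanation. A group of $s$ effects of size $n^{-1/2}$ cannot be located, although its total mass is $sn^{-1/2}$. Such a group can imitate one treatment with a large effect $a$. Matching the first $m$ frequencies of that treatment takes mass $am^{1/2}$ and leaves a residual of size $am^{-d}$. Solving $am^{1/2}=sn^{-1/2}$ and $am^{-d}=n^{-1/2}$ gives $a^2=s^{4d/(2d+1)}/n$. The main work in Theorem 1 is to construct this imitation for an arbitrary first stage.

The closest results in compressed sensing concern sparse matrices. Nelson and Nguyen (2013) show that restricted isometries cannot have very sparse columns. Guruswami, Manohar and Mosheiff (2021) cancel one large coordinate by many small ones in a random sparse matrix, and our construction shares that idea. Those results do not involve smoothness or give minimax risks. The first stages in Theorem 2(ii) combine an expander with local measurements, as in Guruswami, Lee and Razborov (2010). We place the local measurements at many resolutions, and the analysis selects a resolution for each coordinate.

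## 4 Restricted eigenvalues and inference

Let $\Sigma_F=E\{F(z)F(z)^{\mathrm T}\}$. Assumption 4 of Niu, Gu and Li (2022) requires a constant lower bound on

$$
\kappa_s(F)=\min\Big\{\frac{v^{\mathrm T}\Sigma_Fv}{\|v_S\|_2^2}:\ |S|\le s,\ v\ne0,\ \|v_{S^c}\|_1\le3\|v_S\|_1\Big\}.
$$

**Theorem 3.** *Suppose Assumptions 1–3 hold and $q\le p^{1-\alpha}$. For every first stage $F$,*

$$
\kappa_s(F)\le Cs^{-2d/(2d+1)}\log(2s)
$$

*and*

$$
\inf_{\widehat\beta}\sup_{\beta,\Sigma}\mathbb P\Big\{\|\widehat\beta-\beta\|_\infty^2\ge\frac{c\,\Phi(s_1)}{\log(2s_1)}\Big\}\ge\frac12.\tag{4}
$$

For fixed $r$ and independent uniform instruments, the restricted eigenvalue assumption therefore contains an order condition. It cannot hold if $s\to\infty$ and $q\le p^{1-\alpha}$. Allowing the eigenvalue to shrink does not recover the optimal rate either. A bound of the familiar form $sL/\{n\kappa_s(F)\}$ exceeds the middle rate in Table 1 by at least a factor $s^{1/(2d+1)}$, up to logarithms.

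Inequality (4) shows that a single coordinate can carry the whole error in the middle regime. When $s_1\to\infty$, no procedure gives uniformly valid simultaneous 95% intervals of length $O\{(L/n)^{1/2}\}$.

## 5 Discussion

We have determined, up to logarithms, how well smooth additive instruments can serve when the treatments outnumber them. Several questions remain. Firstly, the bounds in the middle regime differ by powers of $L$. The gap is only $\log(2s_1)$ when $q\ge p^{8/r}$ or $s\ge(n/L)^{1/2}$, and this factor comes from the rank inequality in Lemma 3. Secondly, the exponent $\nu$ in our proofs is small, and we do not treat growing $r$ or the windows around the two thresholds. Thirdly, Theorem 1(ii) uses the independence of the instruments. An extension to correlated genetic markers would be useful.

# Appendix

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2([0,1]^q)$. Centered functions of different instruments are orthogonal. The vector $e_\ell$ is the $\ell$th coordinate vector, $\|v\|_0$ counts the nonzero entries of $v$, and $J(S)=\bigcup_{\ell\in S}J_\ell$.

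## Appendix A: Some useful lemmas

**Lemma 2.** *Fix a set of at most $r$ instruments. For each integer $m\ge0$ there is an orthogonal projection $\Pi_m$ of rank at most $m$ such that $\|g-\Pi_mg\|\le C(m+1)^{-d}$ for every sum $g=\sum_jf_j(z_j)$ over these instruments with $f_j\in\mathcal F$.*

*Proof.* Approximate each $f_j$ by its Taylor polynomials on $K$ equal intervals. This uses at most $r(k_0+1)K$ dimensions and has error at most $rK^{-d}$. For $m<r(k_0+1)$, take $\Pi_m=0$. ∎

**Lemma 3.** *Let $N\ge2$. The constants in this lemma are absolute.*

*(a) (Alon, 2009.) Suppose a real $N\times N$ matrix has diagonal entries at least $1/2$ and off-diagonal entries at most $\epsilon$ in absolute value, where $1/(2N^{1/2})\le\epsilon<1/4$. Then its rank is at least $c\epsilon^{-2}\log N/\log(1/\epsilon)$.*

*(b) (Johnson and Lindenstrauss, 1984, inner product form.) Suppose $h_1,\ldots,h_N,g_1,\ldots,g_N$ lie in a Hilbert space and $\max_i\|h_i\|\max_i\|g_i\|\le\zeta$. For any $\epsilon>0$, the matrix $(\langle h_i,g_{i'}\rangle)$ is entrywise within $\epsilon$ of a matrix of rank at most $C(\zeta/\epsilon)^2\log N$.*

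**Lemma 4.** *For each $m\le p$ there is an $m\times p$ matrix $H_m$, with entries $\pm m^{-1/2}$ and columns $H_{m\ell}$, such that*

$$
|H_{m\ell}^{\mathrm T}H_{m\ell'}|\le3(L/m)^{1/2}\quad(\ell\ne\ell'),\qquad \|v\|_2^2\le C\|H_mv\|_2^2+C\frac Lm\|v\|_1^2\quad(v\in\mathbb R^p).
$$

*Proof.* Take independent random signs. By Hoeffding's inequality, the first property fails with probability at most $p^{-2}$. The second is trivial if $m\le CL$.

Otherwise let $k=\lfloor cm/L\rfloor\ge1$. With probability at least $1-2e^{-cm}$, all $k$-sparse $v$ satisfy $\|v\|_2/2\le\|H_mv\|_2\le3\|v\|_2/2$ (Baraniuk et al., 2008). Split the coordinates of a general $v$ into blocks $S_0,S_1,\ldots$ of size $k$, in decreasing order of magnitude. Then $\sum_{i\ge1}\|v_{S_i}\|_2\le k^{-1/2}\|v\|_1$. The triangle inequality gives $\|v\|_2\le2\|H_mv\|_2+4k^{-1/2}\|v\|_1$. ∎

**Lemma 5.** *Suppose either $q\ge p^{1/r+\alpha}$ and $\theta=\alpha r/2$, or $q\ge p^{8/r}$ and $\theta=6r/7$. There are sets $J_1,\ldots,J_p$ of size $r$ such that $|J(S)|\ge\theta|S|$ whenever $|S|\le p^{2\nu}$. For such $S$ and any nonnegative $b_1,\ldots,b_q$,*

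$$
\theta\sum_{\ell\in S}\min_{j\in J_\ell}b_j\le\sum_jb_j.\tag{5}
$$

*Proof.* Choose the sets independently and uniformly. The probability that some $k$ of them lie within a set of $\lfloor\theta k\rfloor$ instruments is at most

$$
p^kq^{\theta k}(\theta k/q)^{rk}\le\{pq^{\theta-r}(rk)^r\}^k.
$$

In the two cases, $pq^{\theta-r}$ is at most $p^{-\alpha r/2}$ and $p^{-1/7}$, respectively. Hence the sum over $1\le k\le p^{2\nu}$ is less than one.

For (5), let $S_u=\{\ell\in S:\min_{j\in J_\ell}b_j>u\}$. Then $\theta|S_u|\le|J(S_u)|\le|\{j:b_j>u\}|$. Integrate over $u>0$. ∎

## Appendix B: Proof of results in Section 2

### Proof of Lemma 1

For a unit vector $v$, the variable $h=v^{\mathrm T}\psi_m(z_j)$ has $Eh^2=1$ and $|h|\le Cm^{1/2}$. If $w$ is $\eta$ or one of the $x_\ell$, then $E|hw|^k\le C^kk!\,m^{(k-2)/2}$ for $k\ge2$. Also $m(m+L)\le2n$. For $u\le6L+m\log5$, Bernstein's inequality therefore gives

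$$
\mathbb P\{|(E_i-E)(hw)|>C(u/n)^{1/2}\}\le2e^{-u}\qquad(i=1,2).
$$

When $w=\eta$, the constant depends only on the basis.

Suppress the indices $m,j$. On the first half of the sample, apply this bound to a $1/2$-net of the sphere of size at most $5^m$, with $u=6L+m\log5$. Apply it also to the directions of the $\gamma_{\ell'}$, with $u=6L$. This gives

$$
\|\widehat\gamma_\ell-\gamma_\ell\|_2\le C\{(m+L)/n\}^{1/2},\qquad|(\widehat\gamma_\ell-\gamma_\ell)^{\mathrm T}\gamma_{\ell'}|\le C\lambda\|\gamma_{\ell'}\|_2.\tag{6}
$$

Conditionally on the first half, apply it on the second half to the directions of the $\widehat\gamma_\ell$, with $u=6L$. This gives

$$
|E_2(\widehat\gamma_\ell^{\mathrm T}\psi\,\eta)|\le C_*\lambda\|\widehat\gamma_\ell\|_2,\qquad|E_2(\widehat\gamma_\ell^{\mathrm T}\psi\,x_{\ell'})-\widehat\gamma_\ell^{\mathrm T}\gamma_{\ell'}|\le C\lambda\|\widehat\gamma_\ell\|_2.\tag{7}
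$$

There are at most $p^4$ choices of $(m,j,\ell,\ell')$, so all these bounds hold with probability at least $1-1/p$.

By (7), $\beta$ is feasible. Thus $\|\widehat\beta\|_1\le\|\beta\|_1\le1$, which yields both bounds on $\|\delta\|_1$. Subtract the constraints for $\widehat\beta$ and $\beta$, and use (7) with $\|\delta\|_1\le2$. We obtain $|\sum_{\ell'}\widehat\gamma_\ell^{\mathrm T}\gamma_{\ell'}\delta_{\ell'}|\le C\lambda\|\widehat\gamma_\ell\|_2$. Finally, (6) and $\|\delta\|_1\le2$ allow us to replace $\widehat\gamma_\ell$ by $\gamma_\ell$ at the stated cost. ∎

## Appendix C: Proof of results in Section 3

### Imitating one treatment by many

In this subsection $q\le p^{1-\alpha}$ and $F$ is arbitrary. By adding zero components, we may assume $|J_\ell|=r$. Put

$$
N=\lfloor p^{\alpha/r^2}/(8er^2)\rfloor,\qquad M=\lceil N^{1/3}\rceil.
$$

Both $\log N$ and $\log M$ are of order $L$, and $s\le M^{1/8}$ by Assumption 3.

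Suppose the instruments are colored $1,\ldots,r$, and consider treatments having one instrument of each color. For a set $Q$ of colors, call a set of such treatments a *$Q$-sunflower* if they have the same instrument in each color of $Q$ and pairwise different instruments in every other color. The next lemma is a variant of the delta-system method of Füredi (1983).

**Lemma 6.** *There are a coloring, a set $S$ of at least $2N$ treatments with one instrument of each color, sets of colors $Q_1,\ldots,Q_r$, and integers $\mu_1,\ldots,\mu_r$ with the following properties.*

*(a) $\sum_i\mu_i1_{Q_i}\equiv1$ and $\sum_i|\mu_i|\le2^r$.*

*(b) For each $i$, all but at most $|S|/(4r)$ members of $S$ can be partitioned into $Q_i$-sunflowers of size $N$.*

*Proof.* Under a random coloring, a treatment receives all colors with probability $r!/r^r\ge e^{-r}$. Fix a coloring for which the set $S_0$ of such treatments has size at least $pe^{-r}$. Let $j_i(\ell)$ be the instrument of $\ell$ with color $i$.

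For $S\subset S_0$, write $i\to i'$ if $j_{i'}$ is a function of $j_i$ on $S$. Let $D(S)$ count these arrows with $i\ne i'$. Put $K=8r^2N$ and choose $S$ to maximize $|S|K^{D(S)}$. Then

$$
|S|\ge pe^{-r}K^{-r(r-1)}\ge qK^r\ge8rNq.
$$

If $i\not\to i'$, then

$$
\sum_j\max_{j'}|\{\ell\in S:j_i(\ell)=j,\ j_{i'}(\ell)=j'\}|\le|S|/K.\tag{8}
$$

Indeed, the union over $j$ of one maximizing set keeps every arrow of $S$ and gains $i\to i'$.

Let $Q_i=\{i':i\to i'\}$. The relation $\to$ is reflexive and transitive. Choose one representative from each class of mutually related colors, and order the representatives so that arrows point forward. For each representative $i'$ in turn, set $\mu_{i'}=1-\sum\mu_i$, where the sum is over earlier representatives with $i\to i'$. Set the other $\mu_i$ to zero. This gives the identity in (a). The $k$th representative has coefficient at most $2^{k-1}$ in absolute value, which gives the bound.

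For (b), fix $i$ and $j$. Remove $Q_i$-sunflowers of size $N$ from $\{\ell\in S:j_i(\ell)=j\}$ for as long as possible. A maximal sunflower in the remainder has fewer than $N$ members. Every other remaining treatment shares with one of them an instrument whose color is outside $Q_i$. Summing over $j$ and using (8), we find that at most $Nq+Nr|S|/K\le|S|/(4r)$ treatments remain. ∎

**Lemma 7.** *Let $g_1,\ldots,g_N$ be sums as in Lemma 2, over a common set of instruments. Let $9\le t\le N^{1/4}$ and*

$$
\epsilon_t=C_2(\log t)^{d+1/2}(t^2L)^{-d},
$$

*with $C_2$ a sufficiently large constant. For all but at most $N/(4r)$ indices $\ell$, there is $v\in\mathbb R^N$ such that*

$$
v_\ell=0,\qquad\|v\|_1\le t,\qquad\|v\|_\infty\le t/M,\qquad\Big\|g_\ell-\sum_{\ell'}v_{\ell'}g_{\ell'}\Big\|\le\epsilon_t.
$$

*Proof.* Suppose more than $N/(4r)$ indices fail. For a failing $\ell$, separate $g_\ell$ from the compact convex set of allowed combinations. This gives a unit vector $h$ with $\langle h,g_\ell\rangle>\epsilon_t+t\chi$, where $\chi$ is the $M$th largest of the numbers $|\langle h,g_{\ell'}\rangle|$, $\ell'\ne\ell$. After rescaling, we have a vector $h_\ell$ with

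$$
\langle h_\ell,g_\ell\rangle=1,\qquad\|h_\ell\|\le1/\epsilon_t,\qquad|\langle h_\ell,g_{\ell'}\rangle|\le1/t,
$$

where the last inequality has fewer than $M$ exceptions among $\ell'\ne\ell$.

Join two failing indices if either is an exception for the other. This graph has average degree at most $2(M-1)$. By Turán's theorem it has an independent set of size at least $N/(8rM)\ge N^{1/2}$. On that set, decompose

$$
\langle h_\ell,g_{\ell'}\rangle=\langle h_\ell,\Pi_mg_{\ell'}\rangle+\langle h_\ell,g_{\ell'}-\Pi_mg_{\ell'}\rangle.
$$

The first matrix has rank at most $m$. Approximate the second within $1/t$ by Lemma 3(b), with $\zeta=C(m+1)^{-d}/\epsilon_t$. The resulting sum has diagonal entries at least $1/2$ and off-diagonal entries at most $2/t$ in absolute value. Lemma 3(a) gives

$$
m+C\zeta^2t^2L\ge c_2t^2L/\log t,
$$

where $c_2$ does not depend on $C_2$. Take $m=\lfloor c_2t^2L/(2\log t)\rfloor$. Then $\zeta^2\le C/(C_2^2\log t)$, which is a contradiction for large $C_2$. ∎

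We next make the imitation sparse and give it a random support. We use Maurey's sampling argument (Pisier, 1981), followed by rounding to a vertex in the manner of Beck and Fiala (1981).

**Lemma 8.** *Let $1\le k\le M^{1/8}$ be an integer and $9\le t\le N^{1/4}$. There is a set $G$ of at least $N$ treatments such that each $\ell\in G$ admits a random vector $\xi\in\mathbb R^p$ with*

$$
\xi_\ell=0,\qquad\|\xi\|_0\le2rk,\qquad\|\xi\|_\infty\le2^rt/k,\qquad F^{\mathrm T}(e_\ell-\xi)=U+V,
$$

*where the following hold.*

*(a) $U$ is a centered additive function of the instruments in $J_\ell$, with $\|U\|\le C(\epsilon_t+t/k)$ and $\sup|U|\le Ct$.*

*(b) $V=\sum_{j\in P}V_j(z_j)$, where $|P|\le2r^2k$ and each $V_j$ is centered and bounded by $2^rt/k$.*

*(c) If $P'$ is an independent copy of the random set $P$, then $EM^{|P\cap P'|/(2r)}\le2^{r+1}$.*

*Proof.* For $\ell'\in S$, let $g^i_{\ell'}$ be the sum of the components of $F_{\ell'}$ with colors in $Q_i$. Write $g^i(v)=\sum_{\ell'}v_{\ell'}g^i_{\ell'}$. Apply Lemma 7 to these functions in each sunflower from Lemma 6. Let $G$ contain the treatments that, for every $i$, lie in a sunflower and satisfy the conclusion of Lemma 7 there. Then $|G|\ge|S|/2\ge N$.

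Fix $\ell\in G$ and $i$, and let $v$ be the vector from Lemma 7. Draw $k^2$ independent vectors $\omega_u$. Each equals $\operatorname{sign}(v_{\ell'})e_{\ell'}$ with probability $|v_{\ell'}|/t\le1/M$, and equals zero with the remaining probability. By Chebyshev's inequality,

$$
\Big\|tk^{-2}\sum_ug^i(\omega_u)-g^i(v)\Big\|\le2rt/k
$$

with probability at least $3/4$. Some treatment is drawn twice with probability at most $k^4/M\le1/4$. Condition on the displayed bound and on the absence of repetitions. This event has probability at least $1/2$.

The polytope

$$
\Big\{\rho\in[0,1]^{k^2}:\ \sum_u\rho_u=k,\quad\sum_u(\rho_u-1/k)\,\Pi_{k-1}g^i(\omega_u)=0\Big\}
$$

contains the constant vector $1/k$ and has at most $k$ equality constraints. A vertex $\rho$ therefore has at most $k$ fractional coordinates. It also has at most $k$ coordinates equal to one. Put $\xi^i=(t/k)\sum_u\rho_u\omega_u$. This vector has at most $2k$ nonzero entries, each bounded by $t/k$. Since $\sum_u|\rho_u-1/k|\le2k$ and $d\ge1$, Lemma 2 gives

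$$
\|g^i_\ell-g^i(\xi^i)\|\le\epsilon_t+2rt/k+(t/k)(2k)Ck^{-d}\le\epsilon_t+Ct/k.
$$

Carry out this construction independently for each $i$, and set $\xi=\sum_i\mu_i\xi^i$. Lemma 6(a) gives $F_\ell=\sum_i\mu_ig^i_\ell$. The decomposition therefore holds with

$$
U=\sum_i\mu_i\{g^i_\ell-g^i(\xi^i)\},\qquad V=\sum_i\mu_i\{g^i(\xi^i)-F^{\mathrm T}\xi^i\},
$$

and (a) follows. Let $P$ collect, over all $i$, the instruments with colors outside $Q_i$ that belong to treatments in the support of $\xi^i$. Within one sunflower these instruments are distinct. This proves (b).

For (c), fix $P'$. Call a draw for $\xi^i$ a hit if its treatment has an instrument in $P'$ with color outside $Q_i$. Before conditioning, the $rk^2$ draws are independent, and each is a hit with probability at most $|P'|/M$. Moreover, $|P\cap P'|$ is at most $r$ times the number of hits. The conditioning costs a factor of at most $2^r$, so

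$$
EM^{|P\cap P'|/(2r)}\le2^r(1+2r^2kM^{-1/2})^{rk^2}\le2^r\exp(2r^3M^{-1/8})\le2^{r+1}.\qquad∎
$$

### Proof of Theorem 1

We work in a submodel. Let $\varepsilon\sim N(0,I)$ and $\upsilon\sim N(0,1)$ be independent, and put $\eta=\upsilon-\varepsilon^{\mathrm T}\beta$. Assumption 2 holds because $\|\beta\|_2\le1$. Now

$$
y=F(z)^{\mathrm T}\beta+\upsilon,
$$

and the law of $x$ given $(y,z)$ does not involve $\beta$. We may therefore discard $x$. Below, $c_0$ is a sufficiently small constant, and the constants $C$ do not depend on it.

*Parts (i) and (iii).* For (i), let $T$ contain all treatments and let $k=\lfloor s_1\rfloor$. For (iii), let $k=\lfloor s_3\rfloor$, and use the pigeonhole principle to find a set $T$ of at least $p/q^r\ge p^{\alpha r}$ treatments that depend on the same $r$ instruments.

Form $k$ disjoint blocks in $T$ of size $K=\lfloor|T|/k\rfloor$, so that $\log K\ge cL$. Independently in each block, give a uniformly chosen coordinate the value $\pm a$, with a random sign. Set the other coordinates of $\beta$ to zero.

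Let $\varrho_1\ge\varrho_2\ge\cdots$ be the eigenvalues of $\Sigma_F/(kK)$ restricted to the union of the blocks. On that union, $\beta$ has covariance $(a^2/K)I$. Apply the Gaussian entropy bound conditionally on the instruments, and then use concavity of the log determinant. The mutual information $\mathcal I$ between $\beta$ and the data satisfies

$$
\mathcal I\le\frac12\sum_i\log(1+nka^2\varrho_i).
$$

For (i), we have $\sum_i\varrho_i\le r$, and we take $a^2=c_0L/n$. For (iii), Lemma 2 gives $\sum_{i>m}\varrho_i\le C(m+1)^{-2d}$, and hence $\varrho_i\le Ci^{-2d-1}$. Comparison with an integral yields $\mathcal I\le C(nka^2)^{1/(2d+1)}$, and we take $nka^2=(c_0kL)^{2d+1}$. In both cases $\mathcal I\le Cc_0kL$ and $\|\beta\|_1=ka\le1$.

Decode each block by the possible value nearest to $\widehat\beta$. The blocks are independent, so their mutual informations with the data sum to at most $\mathcal I$. By Fano's inequality, the expected fraction of wrong blocks is at least

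$$
1-\frac{\mathcal I/k+\log2}{\log(2K)}\ge\frac34.
$$

Thus at least half of the blocks are wrong with probability at least $1/2$. Each wrong block contributes at least $a^2/2$ to the squared error. The resulting bound $ka^2/4$ proves both parts.

*Part (ii).* We prove the stronger statement (4). Let $k=\lfloor s_1/(3r)\rfloor$. If $k$ is below a fixed constant, the preceding argument with one block gives a sup-norm error of at least $c\lambda$, which suffices. Otherwise put

$$
t=\max\{9,\ (kL^{-d})^{1/(2d+1)}(\log k)^{1/2}\},\qquad\tau^2=c_0L/n,\qquad a=k\tau/t.
$$

For $k$ large, $t\le2^{-r-1}k\le N^{1/4}$ and $\epsilon_t\le Ct/k$. Also $k^2\tau^2\le c_0$ and

$$
a^2\ge c\,\Phi(s_1)/\log(2s_1).
$$

For $\ell\in G$, let $\beta=a(e_\ell-\xi)$ with $\xi$ from Lemma 8. This vector is $s$-sparse and has $\|\beta\|_1\le Ck\tau\le1$. Its $\ell$th entry is $a$, and all other entries are at most $a/2$ in absolute value. Hence an estimate with sup-norm error below $a/4$ reveals $\ell$.

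Let $\mathbb P_\ell$ be the law of the data averaged over $\xi$, and let $\mathbb P_0$ be the law at $\beta=0$. Write $g=F^{\mathrm T}\beta=aU+aV$, and let $g'=aU'+aV'$ be an independent copy. Integrating the Gaussian likelihood ratios gives

$$
1+\chi^2(\mathbb P_\ell,\mathbb P_0)=E_{g,g'}\big[E_z\exp\{g(z)g'(z)\}\big]^n.
$$

By Lemma 8, $\|aU\|\le C\tau$ and $\sup|aU|\le Ck\tau$. The function $aV$ is a sum of at most $2r^2k$ independent centered terms, each bounded by $2^r\tau$. At most $r$ of these terms are correlated with $U'$, and the same holds with the two copies exchanged. Therefore

$$
\sup|g|\le Ck\tau\le1,\qquad E_zg^4\le Ck^2\tau^4\le C\tau^2,\qquad|\langle g,g'\rangle|\le C\tau^2(1+|P\cap P'|).
$$

Use $e^u\le1+u+u^2$ for $|u|\le1$, together with the Cauchy–Schwarz inequality. If $c_0$ is so small that $Cc_0L\le(\log M)/(2r)$, Lemma 8(c) yields

$$
1+\chi^2(\mathbb P_\ell,\mathbb P_0)\le E\exp\{Cc_0L(1+|P\cap P'|)\}\le2^{r+1}e^{Cc_0L}.
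$$

The Kullback–Leibler divergence of each $\mathbb P_\ell$ from $\mathbb P_0$ is thus at most $Cc_0L+C$. Since $\log|G|\ge\log N\ge cL$, Fano's inequality shows that a uniformly chosen $\ell\in G$ is decoded wrongly with probability at least $1/2$. This proves (4). ∎

### Proof of Theorem 2

With the matrices of Lemma 4 and nonnegative weights $w_m$, set

$$
f_{j\ell}=\sum_mw_mH_{m\ell}^{\mathrm T}\psi_m\qquad(j\in J_\ell).
$$

By (2), these functions belong to $\mathcal F$ if $\sum_mm^dw_m\le c_1$, for a small constant $c_1$. Every level with positive weight below will satisfy

$$
m\le C\min\{n^{1/(2d+1)},sL\},\qquad w_m\ge cn^{-d/(2d+1)}.
$$

Such a level is included in (3) and has $w_m\ge c\{(m+L)/n\}^{1/2}$. Since $\gamma_{mj\ell}=w_mH_{m\ell}1\{j\in J_\ell\}$, on the event of Lemma 1 we have

$$
\Big|\sum_{\ell':\,j\in J_{\ell'}}H_{m\ell}^{\mathrm T}H_{m\ell'}\delta_{\ell'}\Big|\le C\lambda/w_m\qquad(j\in J_\ell).\tag{9}
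$$

We work on this event.

*Part (i).* Take $J_\ell=\{\ell\}$ and the single weight $w_1=c_1$. Then (9) gives $\|\delta\|_\infty\le C\lambda$. Lemma 1 now gives $\|\delta\|_1\le Cs_1\lambda$, so $\|\delta\|_2^2\le Cs_1\lambda^2$.

*Part (iii).* Take $J_\ell=\{1\}$ and a single weight $w_m=c_1m^{-d}$, with $C_1s_3L\le m\le2C_1s_3L$ for a large constant $C_1$. This level is allowed because $s_3L\le(nL)^{1/(2d+2)}\le n^{1/(2d+1)}$. By (9), $\|H_m\delta\|_2^2\le Cm^d\lambda\|\delta\|_1$. Lemma 4 then gives

$$
\|\delta\|_2^2\le C(s_3L)^d\lambda\|\delta\|_1+\|\delta\|_1^2/(8s_3).
$$

If $s_3=s$, the claim follows from $\|\delta\|_1\le2s^{1/2}\|\delta\|_2$. Otherwise it follows from $\|\delta\|_1\le2$ and the identities $(s_3L)^d\lambda=1/s_3=(s_3L)^{2d+1}/n$.

*Part (ii).* Take the sets $J_\ell$ from the corresponding case of Lemma 5. Let $\bar s=s_2$ in the first case and $\bar s=s_1$ in the second, and put $A=\bar s\lambda\le1$. Choose a dyadic $m_0\in[C_1L,2C_1L]$, with $C_1$ large. Let $m_1$ be the largest dyadic integer not exceeding $(nA^2)^{1/(2d+1)}$. Then $m_1\le\min\{n^{1/(2d+1)},sL\}$, and $\Phi(\bar s)$ is of order $A^2\min(1,L/m_1)$. Use the weights

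$$
w_m=c\big[1\{m=1\}+m_0^{-d}1\{m=m_0\}+m_1^{-d}(m_1/m)^{1/2}1\{m\le m_1\}\big].
$$

The sum of $(m/m_1)^{d-1/2}$ over dyadic $m\le m_1$ is bounded, so these weights are admissible for small $c$.

Define $b_j=\sum_{\ell:j\in J_\ell}|\delta_\ell|$ and $u_\ell=\min_{j\in J_\ell}b_j$. From (9) and Lemma 4, at each level with positive weight,

$$
|\delta_\ell|\le3(L/m)^{1/2}u_\ell+C\lambda/w_m.\tag{10}
$$

From (5),

$$
\sum_{\ell\in S}u_\ell\le(r/\theta)\|\delta\|_1\qquad(|S|\le p^{2\nu}).\tag{11}
$$

We first show that $\|\delta\|_1\le CA$. In the first case, sum (10) over $\mathcal L$ with $m=m_0$, and apply (11). For large $C_1$ this gives

$$
\|\delta\|_1\le2\|\delta_{\mathcal L}\|_1\le\tfrac12\|\delta\|_1+CsL^d\lambda.
$$

Together with $\|\delta\|_1\le2$, this proves the bound.

In the second case we use the expander argument of Berinde et al. (2008). Split the coordinates into blocks $S_0,S_1,\ldots$ of size $s$, in decreasing order of $|\delta_\ell|$. Then $\|\delta\|_1\le2\|\delta_{S_0}\|_1$. For $j\in J(S_0)$, let $b_j^*=\max\{|\delta_\ell|:\ell\in S_0,\ j\in J_\ell\}$. With $m=1$, (9) gives $2b_j^*\le b_j+C\lambda$. Expansion of the level sets of $|\delta|$ within $S_0$ gives $\sum_jb_j^*\ge(6r/7)\|\delta_{S_0}\|_1$.

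For $i\ge1$, expansion of $S_0\cup S_i$ gives $\sum_{\ell\in S_i}|J_\ell\cap J(S_0)|\le2rs/7$. Each entry in $S_i$ is at most $\|\delta_{S_{i-1}}\|_1/s$ in absolute value. Hence

$$
\frac{12r}7\|\delta_{S_0}\|_1-Cs\lambda\le\sum_{j\in J(S_0)}b_j\le r\|\delta_{S_0}\|_1+\frac{2r}7\|\delta\|_1\le\frac{11r}7\|\delta_{S_0}\|_1.
$$

Thus $\|\delta\|_1\le C\min(s\lambda,1)=CA$ in this case as well.

We now choose a level for each coordinate. Since $\lambda m_1^{d+1/2}\le L^{1/2}A$, inequality (10) implies

$$
\delta_\ell^2\le CL\big(u_\ell^2/m+A^2m/m_1^2\big)
$$

for every dyadic $m\le m_1$. Because $u_\ell\le\|\delta\|_1\le CA$, we may take $m$ within a constant factor of $\max(1,m_1u_\ell/A)$. This gives

$$
\delta_\ell^2\le CL\big(Au_\ell/m_1+A^2/m_1^2\big).
$$

By (11), the $m_1$ largest coordinates contribute at most $CLA^2/m_1$ to $\|\delta\|_2^2$. The others contribute at most $\|\delta\|_1^2/m_1\le CA^2/m_1$. Finally, $\|\delta\|_2^2\le\|\delta\|_1^2\le CA^2$. Together these bounds give $\|\delta\|_2^2\le C\Phi(\bar s)$. ∎

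## Appendix D: Proof of results in Section 4

### Proof of Theorem 3

Inequality (4) was established in the proof of Theorem 1(ii). For the eigenvalue bound, $\kappa_s(F)\le r$ settles the case $s<3r$. Otherwise apply Lemma 8 with $k=\lfloor s/(3r)\rfloor$ and $t=9k^{1/(4d+2)}$. The vector $e_\ell-\xi$ is $s$-sparse and has Euclidean norm at least one. Since $\log t\le L$,

$$
\kappa_s(F)\le\|U+V\|^2\le C(\epsilon_t^2+t^2/k)\le C(t^{-4d}\log t+t^2/k)\le Cs^{-2d/(2d+1)}\log(2s).\qquad∎
$$

## References

Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing* 18.

Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics* 13.

Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constructive Approximation* 28.

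Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics* 3.

Belloni, A., Hansen, C. and Newey, W. (2022). High-dimensional linear models with many endogenous variables. *Journal of Econometrics* 228.

Berinde, R., Gilbert, A., Indyk, P., Karloff, H. and Strauss, M. (2008). Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton Conference*.

Breunig, C., Mammen, E. and Simoni, A. (2020). Ill-posed estimation in high-dimensional models with instrumental variables. *Journal of Econometrics* 219.

Caetano, C. and Escanciano, J. C. (2021). Identifying multiple marginal effects with a single instrument. *Econometric Theory* 37.

Candès, E. J. and Davenport, M. A. (2013). How well can we estimate a sparse vector? *Applied and Computational Harmonic Analysis* 34.

Daubechies, I. (1992). *Ten Lectures on Wavelets*. SIAM.

Füredi, Z. (1983). On finite set-systems whose every intersection is a kernel of a star. *Discrete Mathematics* 47.

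Gautier, E. and Rose, C. (2011, later revised). High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454. Early versions by E. Gautier and A. B. Tsybakov.

Gold, D., Lederer, J. and Tao, J. (2020). Inference for high-dimensional instrumental variables regression. *Journal of Econometrics* 217.

Guruswami, V., Lee, J. R. and Razborov, A. (2010). Almost Euclidean subspaces of $\ell_1^N$ via expander codes. *Combinatorica* 30.

Guruswami, V., Manohar, P. and Mosheiff, J. (2021). $\ell_p$-spread and restricted isometry properties of sparse random matrices. arXiv:2108.13578.

Johnson, W. B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics* 26.

Lin, W., Feng, R. and Li, H. (2015). Regularization methods for high-dimensional instrumental variables regression with an application to genetical genomics. *Journal of the American Statistical Association* 110.

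Nelson, J. and Nguyen, H. L. (2013). Sparsity lower bounds for dimensionality reducing maps. *ACM Symposium on Theory of Computing*.

Niu, Z., Gu, Y. and Li, W. (2022). Estimation and inference for high-dimensional nonparametric additive instrumental-variables regression. arXiv:2204.00111.

Pfister, N. and Peters, J. (2022). Identifiability of sparse causal effects using instrumental variables. arXiv:2203.09380.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory* 57.

Schur, F., Pfister, N., Ding, P., Mukherjee, S. and Peters, J. (2026). Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254.

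Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electronic Journal of Statistics* 6.

Zhu, Y. (2018). Sparse linear models and $l_1$-regularized 2SLS with high-dimensional endogenous regressors and instruments. *Journal of Econometrics* 202.
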